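# The Worst-Case Number of Iterations of Generalized Hard Thresholding Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to an additive constant, how many iterations the hard thresholding algorithms ($f$-HTP) need to recover all $s$-sparse vectors $\mathbf x\in\mathbb C^N$ from $\mathbf y=\mathbf A\mathbf x\in\mathbb C^m$. The answer is an explicit integer $t_f(s)$, equal to $s$ for the usual index selection functions $f$. Under a restricted isometry condition with any constant $\delta<1/\sqrt3$, recovery occurs within $t_f(s)+L$ iterations, where $L$ depends only on $\delta$, and it is robust to arbitrary measurement errors. Conversely, $t_f(s)$ iterations are necessary for almost every matrix. In particular, Graded Hard Thresholding Pursuit recovers every $s$-sparse vector in $s$ iterations if $\delta_{3s}\le1/7$, and in $s+3$ iterations if $\delta_{3s+6}\le1/3$. The previous uniform guarantee was $4s$ iterations under $\delta_{9s}\le1/3$.

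## 1 Sparse Recovery by Hard Thresholding

We consider the reconstruction of an $s$-sparse vector $\mathbf x\in\mathbb C^N$ from measurements $\mathbf y=\mathbf A\mathbf x+\mathbf e\in\mathbb C^m$, typically with $m\ll N$. Hard Thresholding Pursuit (HTP) [Fou11] alternates between selecting $s$ indices and fitting the data on them. Its graded version (GHTP) [BFH16] selects $n$ indices at iteration $n$, so it needs no knowledge of $s$. Bouchot [Bou14] placed both in the family ($f$-HTP), where iteration $n$ selects $f(n)$ indices.

(GHTP) cannot find $s$ nonzero entries before iteration $s$. It is known to succeed at that iteration, with high probability, when the vector is fixed in advance and has a special shape. The known guarantee for all vectors at once allows several times as many iterations. This also affects the assumptions on $\mathbf A$, since longer runs involve larger index sets.

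We show that the uniform guarantee costs only a bounded number of extra iterations, and none when the restricted isometry constant is at most $1/7$. This holds in the idealized setting $\mathbf e=\mathbf 0$ as well as with errors of any size, and it therefore extends to vectors that are not sparse.

Section 2 recalls earlier work, defines $t_f(s)$, and establishes the basic estimates. The main theorem and its consequences are in Section 3. Section 4 proves the matching lower bound.

The following notation is used throughout.

- $[q]=\{1,\dots,q\}$, and $\overline T$ is the complement of $T$ in $[N]$.
- $\mathbf x_T$ agrees with $\mathbf x$ on $T$ and vanishes elsewhere, and $\mathbf A_T$ consists of the columns of $\mathbf A$ indexed by $T$.
- For injective $\mathbf A_T$, the vector $\mathbf A_T^\dagger\mathbf y\in\mathbb C^N$ minimizes $\|\mathbf y-\mathbf A\mathbf z\|_2$ among vectors $\mathbf z$ supported on $T$.
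- $x_1^*\ge\dots\ge x_N^*$ are the sorted moduli of the entries of $\mathbf x$, and $\sigma_p=(\sum_{j>p}(x_j^*)^2)^{1/2}$.
- $\delta_K=\max_{|U|\le K}\|\mathbf A_U^*\mathbf A_U-\mathbf I\|_{2\to2}$ is the restricted isometry constant of order $K$.

## 2 The ($f$-HTP) Algorithms

### 2.1 Previous Results

An *index selection function* is a nondecreasing map $f:\mathbb N_0\to\mathbb N_0$ with $f(0)=0$ and $f(n)\ge s$ for some $n$. Starting from $S^0=\emptyset$ and $\mathbf x^0=\mathbf 0$, ($f$-HTP) computes

$$S^n:=\text{an index set of } f(n) \text{ largest absolute entries of } \mathbf z^n:=\mathbf x^{n-1}+\mathbf A^*(\mathbf y-\mathbf A\mathbf x^{n-1}),$$

$$\mathbf x^n:=\mathbf A_{S^n}^\dagger\mathbf y .$$

Ties are broken arbitrarily, and only iterations with $f(n)\le N$ are considered. The choices $f(n)=s$, $f(n)=n$ and $f(n)=2^{n-1}$ for $n\ge1$ give (HTP), (GHTP) and (GHTP²). We write
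$$n_0(j):=\min\{n\ge1: f(n)\ge j\}.$$

The following is the main result of [Bou14], where the assumption $n_0(s)\le s$ is implicit. The cases of (GHTP) and of (HTP), the latter with $\bar n\le 3s$, are due to Bouchot, Foucart and Hitczenko [BFH16].

**Theorem 1 ([Bou14, Theorem 2])** *Let $n_0(s)\le s$, let $\mathbf x$ be $s$-sparse, and let $\|\mathbf e\|_2\le0.079\,x_s^*$. Then ($f$-HTP) achieves $\|\mathbf x-\mathbf x^{\bar n}\|_2\le2.45\|\mathbf e\|_2$ after a number $\bar n\le4s$ of iterations, provided that $\delta_{s+2f(\bar n)}\le1/3$.*

The argument uses Foucart's contraction estimate [Fou11], whose factor $\rho=\sqrt{2\delta^2/(1-\delta^2)}$ is below one when $\delta<1/\sqrt3$. It draws nothing from the iterations before $n_0(s)$. From there on, the counting method of [BFH16] gives $s\ln(4/\rho^2)/\ln(1/\rho^2)$ iterations in the noiseless case, and the coefficient of $s$ is unbounded as $\rho\to1$. The same method was applied to CoSaMP and Subspace Pursuit in [SC17]. See [SL17] for bounds in terms of restricted condition numbers.

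Recovery by (GHTP) in exactly $s$ iterations was proved in [BFH16] for a random matrix and a fixed vector of one of two extreme shapes. A recent result of this type for a least absolute deviations variant [XLZ26] also assumes a nearly flat vector. We know of no earlier such guarantee for all $s$-sparse vectors under a restricted isometry threshold independent of $s$. For Orthogonal Matching Pursuit (OMP) there can be none, since recovery in $s$ steps may fail with $\delta_{s+1}=1/\sqrt s$ [MS12]. For (OMP), $30s$ steps suffice uniformly when $\delta_{31s}<1/3$ [Zha11], and $\lceil(1+\epsilon)s\rceil$ steps suffice with high probability for random coefficients, large $s$ and small $\delta_{2s}$ [LT14].

### 2.2 The Ideal Number of Iterations

Imagine a procedure that secures at most one entry of $\mathbf x$ per iteration and can hold only $f(n)$ entries at iteration $n$. The earliest time at which it holds $j$ entries is $t_f(j)$, where

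$$t_f(0):=0,\qquad t_f(j):=\max\{t_f(j-1)+1,\ n_0(j)\}.\tag{1}$$

Equivalently,
$$t_f(s)=\max_{1\le j\le s}\big(n_0(j)+s-j\big).$$
Thus $t_f(s)=s$ whenever $f(n)\ge n$ for $1\le n\le s$. This covers (HTP) and every strictly increasing $f$. For the slower function $f(n)=\lceil n/2\rceil$, one has $t_f(s)=n_0(s)=2s-1$.

### 2.3 First Results

In this subsection, $\mathbf x$ is $s$-sparse, $\mathbf y=\mathbf A\mathbf x+\mathbf e$, and $\delta_{s+2f(\bar n)}\le\delta<1/\sqrt3$ for some $\bar n\ge1$. After permuting the columns of $\mathbf A$, we may assume that $|x_j|=x_j^*$ for all $j$, so that $\operatorname{supp}(\mathbf x)\subseteq[s]$. We set

$$\mu_n:=\|\mathbf x_{\overline{S^n}}\|_2,\qquad \rho:=\sqrt{\frac{2\delta^2}{1-\delta^2}}<1,\qquad \tau:=\sqrt{\frac{2}{1-\delta}}.$$

#### 2.3.1 Decay from the First Iteration On

The first lemma is the least squares estimate of [Fou11], with a smaller noise constant.

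**Lemma 1** *Let $U\supseteq[s]\cup T$ with $|U|\le s+2f(\bar n)$. Put $\hat{\mathbf x}=\mathbf A_T^\dagger\mathbf y$ and $\mathbf w=\hat{\mathbf x}+\mathbf A^*(\mathbf y-\mathbf A\hat{\mathbf x})-\mathbf x$. Then*

$$\|\mathbf x-\hat{\mathbf x}\|_2\le\frac{\|\mathbf x_{\overline T}\|_2}{\sqrt{1-\delta^2}}+\frac{\|\mathbf e\|_2}{\sqrt{1-\delta}},\tag{2}$$

$$\sqrt2\,\|\mathbf w_U\|_2\le\rho\|\mathbf x_{\overline T}\|_2+\tau\|\mathbf e\|_2.\tag{3}$$

*Proof.* Let $\mathbf h=\mathbf x-\mathbf A_T^\dagger\mathbf A\mathbf x$ and $\mathbf v=\mathbf A_T^\dagger\mathbf e$. Then $\mathbf x-\hat{\mathbf x}=\mathbf h-\mathbf v$ and $\mathbf w=\mathbf w'+\mathbf w''$, where
$$\mathbf w'=(\mathbf A^*\mathbf A-\mathbf I)\mathbf h,\qquad \mathbf w''=\mathbf v+\mathbf A^*(\mathbf e-\mathbf A\mathbf v).$$

Since $\mathbf h$ is supported on $U$, we have $\|\mathbf w'_U\|_2\le\delta\|\mathbf h\|_2$. The normal equations $(\mathbf A^*\mathbf A\mathbf h)_T=\mathbf 0$ give $\mathbf h_T=-\mathbf w'_T$, while $\mathbf h_{\overline T}=\mathbf x_{\overline T}$. Hence $\|\mathbf h\|_2^2\le\delta^2\|\mathbf h\|_2^2+\|\mathbf x_{\overline T}\|_2^2$, and so
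$$\|\mathbf h\|_2\le\frac{\|\mathbf x_{\overline T}\|_2}{\sqrt{1-\delta^2}},\qquad \|\mathbf w'_U\|_2\le\frac{\delta\,\|\mathbf x_{\overline T}\|_2}{\sqrt{1-\delta^2}}.$$

The vector $\mathbf v$ is supported on $T$, where $\mathbf A^*(\mathbf e-\mathbf A\mathbf v)$ vanishes. As $\mathbf A\mathbf v\perp\mathbf e-\mathbf A\mathbf v$ and $1+\delta\le1/(1-\delta)$, we obtain
$$\|\mathbf v\|_2^2\le\|\mathbf w''_U\|_2^2\le\frac{\|\mathbf A\mathbf v\|_2^2}{1-\delta}+(1+\delta)\|\mathbf e-\mathbf A\mathbf v\|_2^2\le\frac{\|\mathbf e\|_2^2}{1-\delta}.$$
Both claims follow from the triangle inequality. $\square$

The next estimate remains valid when fewer than $s$ indices are selected. For $q=s$ and $r=0$ it is the contraction used in [Fou11, BFH16]. The general idea that surplus indices make thresholding more accurate appears in [JTK14, SL18]. Here we devote the whole surplus to one missed entry, so that a surplus independent of $s$ is useful.

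**Lemma 2** *Let $1\le n\le\bar n$, $1\le q\le s$ and $r\ge0$ be integers with $f(n)\ge q+r$. Then*

$$\mu_n\le\sigma_q+\rho\mu_{n-1}+\tau\|\mathbf e\|_2.\tag{4}$$

*Moreover, every $i_0\in[q]\setminus S^n$ satisfies*

$$\Big(\mu_n^2+\frac{r}{r+2}|x_{i_0}|^2\Big)^{1/2}\le\sigma_q+\rho\mu_{n-1}+\tau\|\mathbf e\|_2.\tag{5}$$

*Proof.* Let $Q=[q]\setminus S^n$, $P=S^n\setminus[q]$ and $R=\overline{S^n\cup[q]}$. If $Q=\emptyset$, then $\mu_n\le\sigma_q$. Otherwise (4) follows from (5), which we now prove.

We have $|P|=f(n)-q+|Q|\ge|Q|+r$. Choose pairwise disjoint sets $P_i\subseteq P$, $i\in Q$, of sizes $k_{i_0}=r+1$ and $k_i=1$ for $i\ne i_0$. Write $\mathbf z^n=\mathbf x+\mathbf w$. The indices in $P_i$ were selected and $i$ was not, so $|z_i^n|\le\|\mathbf z^n_{P_i}\|_2/\sqrt{k_i}$. By the triangle and Cauchy–Schwarz inequalities,
$$|x_i|\le|w_i|+\frac{\|\mathbf x_{P_i}\|_2+\|\mathbf w_{P_i}\|_2}{\sqrt{k_i}}\le\frac{\|\mathbf x_{P_i}\|_2}{\sqrt{k_i}}+\sqrt{\frac{k_i+1}{k_i}}\,\|\mathbf w_{P_i\cup\{i\}}\|_2.$$
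Since $2/(k_i+1)\le1$, it follows that
$$\sqrt{\frac{2k_i}{k_i+1}}\,|x_i|\le\|\mathbf x_{P_i}\|_2+\sqrt2\,\|\mathbf w_{P_i\cup\{i\}}\|_2,\qquad i\in Q.$$
Append the trivial inequality $\|\mathbf x_R\|_2\le\|\mathbf x_R\|_2+0$ to this list and take Euclidean norms in $\mathbb R^{|Q|+1}$. This gives
$$\Big(\|\mathbf x_R\|_2^2+\sum_{i\in Q}\frac{2k_i}{k_i+1}|x_i|^2\Big)^{1/2}\le\|\mathbf x_{P\cup R}\|_2+\sqrt2\,\|\mathbf w_{P\cup Q}\|_2.$$
The left-hand side is that of (5), because $Q\cup R=\overline{S^n}$. On the right, $\|\mathbf x_{P\cup R}\|_2=\sigma_q$, and the last term is bounded by (3) with $T=S^{n-1}$ and $U=[s]\cup S^{n-1}\cup S^n$. $\square$

#### 2.3.2 Preparatory Lemmas

Let $r\ge0$ and $J\ge1$ be integers and let $\lambda>0$ satisfy $\lambda^2\le(r+1)/(r+2)$. Define $c\ge1$ and $\kappa$ by

$$\lambda^2(1+c^2)=\frac{2(r+1)}{r+2},\qquad \kappa:=\lambda-\rho-\frac{\lambda^J}{c}.\tag{6}$$

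We call $(r,\lambda,J)$ *admissible* if $\kappa>0$.

An admissible triple depending only on $\delta$ always exists. Take the least $r$ with $(r+1)/(r+2)>\rho^2$, take $\lambda^2=(r+1)/(r+2)$, so that $c=1$, and take $J$ with $\lambda^J<\lambda-\rho$. If $\delta<1/\sqrt5$, then $\rho^2<1/2$ and this choice has $r=0$.

Fix an admissible triple and put

$$\ell:=J+r-1,\qquad D:=\frac{\lambda\tau}{\kappa},\qquad B_p:=c\max_{0\le j\le J}\lambda^{-j}\sigma_{p+j}\quad(0\le p\le s).\tag{7}$$

Note that $B_p\ge\sigma_p$ and $B_s=0$. We shall show that $\mu_n$ descends through the levels $B_0,B_1,\dots,B_s$.

When $\mathbf x$ decays slowly beyond position $p$, the level $B_{p+1}$ is close to $B_p$ and contraction suffices. When it decays quickly, we use the fact that $\|\mathbf x_{\overline T}\|_2$ is either at most $\sigma_{p+1}$ or at least $x_{p+1}^*$. This dichotomy underlies earlier finite termination proofs [DM09, SC17], and tails are compared along a geometric scale in the analysis of (OMP) in [Zha11]. The levels (7) combine the two cases without losing an iteration when passing from one to the other.

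**Lemma 3** *Let $0\le p<s$, $0<\theta\le\lambda$ and $\alpha\ge0$, with $\theta^2(1+c^2)\le1+\alpha$. If $[p+1]\not\subseteq T$ and*
$$\|\mathbf x_{\overline T}\|_2^2+\alpha\,(x_{p+1}^*)^2\le\theta^2B_p^2,$$
*then $\|\mathbf x_{\overline T}\|_2\le B_{p+1}$.*

*Proof.* Write $\mu=\|\mathbf x_{\overline T}\|_2$ and $a=x_{p+1}^*$, so that $a\le\mu$. If the maximum defining $B_p$ is attained at some $j\ge1$, then
$$\mu\le\lambda B_p=c\,\lambda^{-(j-1)}\sigma_{(p+1)+(j-1)}\le B_{p+1}.$$
Otherwise $B_p^2=c^2(a^2+\sigma_{p+1}^2)$. Using $\theta^2c^2-\alpha\le1-\theta^2$ and then $a\le\mu$, we get
$$\mu^2\le(1-\theta^2)a^2+\theta^2c^2\sigma_{p+1}^2\le(1-\theta^2)\mu^2+\theta^2c^2\sigma_{p+1}^2.$$
Therefore $\mu\le c\,\sigma_{p+1}\le B_{p+1}$. $\square$

Let $H(n,p)$ denote the assertion
$$\mu_n\le\max\{B_p,\ D\|\mathbf e\|_2\}.$$

**Lemma 4** *Suppose that $H(n,p)$ holds for some $n\ge0$ and $0\le p<s$.*

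*(a) If $n+1\le\bar n$ and $f(n+1)\ge p+1+\ell$, then $H(n+1,p+1)$ holds.*

*(b) If $n+r+1\le\bar n$ and $f(n+1)\ge s$, then $H(n+r+1,p+1)$ holds.*

*Proof.* Put $\nu=D\|\mathbf e\|_2$, so that $\tau\|\mathbf e\|_2=\kappa\nu/\lambda$.

(a) If $[p+1]\subseteq S^{n+1}$, then $\mu_{n+1}\le\sigma_{p+1}\le B_{p+1}$. Otherwise choose $i_0\in[p+1]\setminus S^{n+1}$, and let $q=\min\{s,p+J\}$ and $\beta=\max\{B_p,\nu/\lambda\}$. Then $i_0\le q$ and $f(n+1)\ge q+r$. Furthermore,
$$\sigma_q=\sigma_{p+J}\le\frac{\lambda^J}{c}\beta,\qquad \mu_n\le\beta,\qquad \tau\|\mathbf e\|_2\le\kappa\beta.$$
Since $|x_{i_0}|\ge x_{p+1}^*$, (5) and (6) give
$$\Big(\mu_{n+1}^2+\frac r{r+2}(x_{p+1}^*)^2\Big)^{1/2}\le\Big(\frac{\lambda^J}c+\rho+\kappa\Big)\beta=\lambda\beta=\max\{\lambda B_p,\nu\}.$$
If this maximum is $\nu$, we are done. If not, Lemma 3 applies with $\theta=\lambda$ and $\alpha=r/(r+2)$.

(b) For $n_0(s)\le k\le\bar n$, inequality (4) with $q=s$ and no surplus, together with $\rho+\kappa\le\lambda$, gives

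$$\mu_k\le\rho\mu_{k-1}+\kappa\nu/\lambda\le\max\{\lambda\mu_{k-1},\nu\}.\tag{8}$$

Applying this $r+1$ times yields $\mu_{n+r+1}\le\max\{\theta B_p,\nu\}$ with $\theta=\lambda^{r+1}$. We are done if this maximum is $\nu$ or if $[p+1]\subseteq S^{n+r+1}$. In the remaining case, Lemma 3 applies with $\alpha=0$, because (6) and Bernoulli's inequality give
$$\theta^2(1+c^2)=\lambda^{2r}\,\frac{2(r+1)}{r+2}\le2\Big(1+\frac1{r+1}\Big)^{-(r+1)}\le1.\qquad\square$$

## 3 Uniform Recovery via ($f$-HTP)

### 3.1 General Results

**Theorem 2** *For every $0\le\delta<1/\sqrt3$, there are an integer $L\ge0$ and constants $d,\gamma>0$, depending only on $\delta$, with the following property. Let $s\ge1$, let $f$ be an index selection function, and suppose that*

$$\bar n\ge t_f(s)+L\qquad\text{and}\qquad\delta_{s+2f(\bar n)}\le\delta.$$

*Then, for every $s$-sparse $\mathbf x\in\mathbb C^N$ and every $\mathbf e\in\mathbb C^m$, ($f$-HTP) applied to $\mathbf y=\mathbf A\mathbf x+\mathbf e$ satisfies*

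$$\|\mathbf x-\mathbf x^{\bar n}\|_2\le d\,\|\mathbf e\|_2.\tag{9}$$

*If in addition $\|\mathbf e\|_2\le\gamma x_s^*$, then*

$$\operatorname{supp}(\mathbf x)\subseteq S^{\bar n}\qquad\text{and}\qquad\|\mathbf x-\mathbf x^{\bar n}\|_2\le\frac{\|\mathbf e\|_2}{\sqrt{1-\delta}}.\tag{10}$$

*When $\delta<1/\sqrt5$, the condition on $\bar n$ can be relaxed to $\bar n\ge\min\{t_f(s)+L,\ n_0(s)+s-1\}$. Each row of Table 1 gives valid constants for all these assertions. In particular, one can take $L=0$ for $\delta=1/7$ and $L=3$ for $\delta=1/3$.*

**Table 1** Constants in Theorem 2. The last four columns give the parameters of the proof, all with $r=0$.

| $\delta$ | $L$ | $d$ | $\gamma$ | $\lambda$ | $J$ | $c$ | lower bound on $\kappa$ |
|---|---|---|---|---|---|---|---|
| $1/7$ | $0$ | $31$ | $0.034$ | $2/5$ | $1$ | $\sqrt{21}/2$ | $0.0213$ |
| $1/5$ | $1$ | $14$ | $0.084$ | $1/2$ | $2$ | $\sqrt3$ | $0.0669$ |
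| $1/4$ | $2$ | $16$ | $0.074$ | $3/5$ | $3$ | $4/3$ | $0.0728$ |
| $1/3$ | $3$ | $395$ | $0.0026$ | $3/5$ | $4$ | $4/3$ | $0.0028$ |
| $1/3$ | $6$ | $13$ | $0.096$ | $1/\sqrt2$ | $7$ | $1$ | $0.1187$ |

*Proof.* Fix an admissible triple, with $r=0$ if $\delta<1/\sqrt5$. With $\ell$ and $D$ as in (7), take

$$L=(r+1)\ell,\qquad d=\frac D{\sqrt{1-\delta^2}}+\frac1{\sqrt{1-\delta}},\qquad 0<\gamma<\frac1D.\tag{11}$$

The assertion $H(n,0)$ holds for every $n\le\bar n$, since $\mu_n\le\|\mathbf x\|_2\le B_0$.

Assume first that $\bar n\ge t_f(s)+L$. If $s>\ell$, we claim that for $0\le p\le s-\ell$,
$$H(n,p)\ \text{ holds whenever }\ t_f(p+\ell)\le n\le\bar n.$$
The case $p=0$ has just been noted. Suppose the claim holds for some $p<s-\ell$, and let $t_f(p+1+\ell)\le n\le\bar n$. By (1), we have $n-1\ge t_f(p+\ell)$ and $f(n)\ge p+1+\ell$. Thus $H(n-1,p)$ holds, and Lemma 4(a) gives $H(n,p+1)$. This proves the claim.

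Whether or not $s>\ell$, we now have $H(t_f(s),p_0)$ with $p_0=\max\{s-\ell,0\}$. Since $f(n)\ge s$ for $n\ge t_f(s)$, Lemma 4(b) can be applied $s-p_0\le\ell$ times. It yields $H(n_1,s)$ for some $n_1$ with
$$n_0(s)\le n_1\le t_f(s)+(r+1)\ell\le\bar n.$$

Assume instead that $r=0$ and $\bar n\ge n_0(s)+s-1$. Starting from $H(n_0(s)-1,0)$ and applying Lemma 4(b) $s$ times, we obtain $H(n_1,s)$ with $n_1=n_0(s)+s-1$.

In both cases $\mu_{n_1}\le D\|\mathbf e\|_2$, because $B_s=0$. By (8) this bound persists, so
$$\mu_{\bar n}\le D\|\mathbf e\|_2.$$
Estimate (9) follows from (2) with $T=S^{\bar n}$.

Now let $\|\mathbf e\|_2\le\gamma x_s^*$. If $x_s^*=0$, then $\mathbf e=\mathbf 0$ and $\mu_{\bar n}=0$. If $x_s^*>0$, then $\mu_{\bar n}<x_s^*$, which again forces $\mu_{\bar n}=0$. Together with (2), this gives (10).

Table 1 is obtained by substituting its parameters into (6), (7) and (11), rounding $d$ up and $\gamma$ down. $\square$

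**Remark 1** The last row of Table 1 improves every numerical bound in Theorem 1 at the same $\delta=1/3$. The number of iterations falls from $4s$ to at most $\min\{t_f(s)+6,\,2s-1\}$. The tolerated noise level rises from $0.079x_s^*$ to $0.096x_s^*$, and the error constant falls from $2.45$ to $\sqrt{3/2}<1.23$. Larger errors, which Theorem 1 excludes, are covered by (9).

**Remark 2** For (HTP) we have $n_0(s)=1$. Hence $s$ iterations suffice if $\delta_{3s}<1/\sqrt5$, and $s+L$ iterations suffice throughout the range $\delta_{3s}<1/\sqrt3$ of [Fou11].

For growing $f$, fewer iterations also mean a restricted isometry condition of lower order.

**Table 2** The order $s+2f(\bar n)$ for several index selection functions.

| $f(n)$ | $n$ | $2n$ | $n(n+1)/2$ | $2^{n-1}$ |
|---|---|---|---|---|
| Theorem 1, $\delta=1/3$, $\bar n=4s$ | $9s$ | $17s$ | $16s^2+5s$ | $s+2^{4s}$ |
| Theorem 2, $\delta=1/3$, $\bar n=s+3$ | $3s+6$ | $5s+12$ | $s^2+8s+12$ | $s+2^{s+3}$ |
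| Theorem 2, $\delta=1/7$, $\bar n=s$ | $3s$ | $5s$ | $s^2+2s$ | $s+2^s$ |

### 3.2 The Case of (GHTP)

The iterates of (GHTP) do not depend on $s$. Theorem 2 therefore applies to a single run with every sparsity level in turn, and each iterate is nearly optimal for its own size.

**Corollary 1** *Suppose that $\delta_{3s}\le1/7$. Let $\mathbf x\in\mathbb C^N$ and $\mathbf e\in\mathbb C^m$ be arbitrary, and run (GHTP) on $\mathbf y=\mathbf A\mathbf x+\mathbf e$. For every $1\le n\le s$ and every $n$-sparse $\mathbf u\in\mathbb C^N$,*

$$\|\mathbf y-\mathbf A\mathbf x^n\|_2\le35\,\|\mathbf y-\mathbf A\mathbf u\|_2,$$

$$\|\mathbf x-\mathbf x^n\|_2\le35\Big(\|\mathbf x-\mathbf u\|_2+\frac{\|\mathbf x-\mathbf u\|_1}{\sqrt n}+\|\mathbf e\|_2\Big).$$

*In particular, $\mathbf x^n=\mathbf x$ if $\mathbf x$ is $n$-sparse and $\mathbf e=\mathbf 0$.*

*Proof.* Apply Theorem 2 to the vector $\mathbf u$, with sparsity $n$, error $\mathbf y-\mathbf A\mathbf u$ and $\bar n=n$. It gives $\|\mathbf u-\mathbf x^n\|_2\le31\|\mathbf y-\mathbf A\mathbf u\|_2$. The first estimate follows because $\mathbf u-\mathbf x^n$ is $2n$-sparse and $1+31\sqrt{8/7}<35$.

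For the second, write $\mathbf v=\mathbf x-\mathbf u$, so that $\|\mathbf x-\mathbf x^n\|_2\le\|\mathbf v\|_2+31\|\mathbf A\mathbf v\|_2+31\|\mathbf e\|_2$. We conclude with the inequality
$$\|\mathbf A\mathbf v\|_2\le\sqrt{1+\delta_n}\,\big(\|\mathbf v\|_2+\|\mathbf v\|_1/\sqrt n\big),$$
which holds for every $\mathbf v\in\mathbb C^N$ [NT09, Proposition 3.5]. $\square$

The corresponding inequalities for (OMP) in [Zha11, CDD17] use a constant multiple of $n$ iterations, and as many terms, to compete with $n$-sparse vectors.

**Remark 3** Let $\sqrt m\,\mathbf A$ have independent, centered, uniformly subgaussian entries of variance one. Then $\delta_{3s}\le1/7$ with probability at least $1-2\exp(-c'm)$ once $m\ge Cs\ln(eN/s)$, where $C$ and $c'$ depend only on the subgaussian parameters [FR13, Theorem 9.2]. On this single event, (GHTP) recovers all $s$-sparse vectors in $s$ iterations. The vector need not be fixed in advance, and its shape is irrelevant.

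## 4 Optimality of the Results

### 4.1 Generic Matrices

In this section $\mathbf e=\mathbf 0$, the entries of $\mathbf x$ are no longer assumed sorted, and $\mathbf b_1,\dots,\mathbf b_N$ is the canonical basis. For injective $\mathbf A_T$, define the linear map
$$\mathbf Z_T\mathbf x:=\mathbf A_T^\dagger\mathbf A\mathbf x+\mathbf A^*(\mathbf A\mathbf x-\mathbf A\mathbf A_T^\dagger\mathbf A\mathbf x),$$
so that $\mathbf z^n=\mathbf Z_{S^{n-1}}\mathbf x$. We call $\mathbf A$ *generic* if, for every $T$ with $|T|<m$, the matrix $\mathbf A_T$ is injective and, for every $i\notin T$, the entries of $\mathbf Z_T\mathbf b_i$ have pairwise distinct moduli.

**Lemma 5** *For $m\le N$, Lebesgue almost every matrix in $\mathbb R^{m\times N}$, and almost every matrix in $\mathbb C^{m\times N}$, is generic.*

*Proof.* Fix $T$ with $|T|<m$, an index $i\notin T$, and indices $k\ne l$. The matrix $\mathbf A_T$ is injective almost everywhere. The quantity $|(\mathbf Z_T\mathbf b_i)_k|^2-|(\mathbf Z_T\mathbf b_i)_l|^2$ is a rational function of the real and imaginary parts of the entries of $\mathbf A$. As there are finitely many choices of $(T,i,k,l)$, it suffices to show that this function is not identically zero.

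Choose orthonormal vectors $\mathbf v$ and $\mathbf v_j$, $j\in T$, in $\mathbb R^m$, and distinct numbers $\alpha_j>1$, $j\ne i$. Define the columns of $\mathbf A$ by
$$\mathbf a_j=\mathbf v_j\ \ (j\in T),\qquad \mathbf a_i=\mathbf v+\sum_{j\in T}\alpha_j\mathbf v_j,\qquad \mathbf a_j=\alpha_j\mathbf v\ \ (j\notin T\cup\{i\}).$$
Then $\mathbf Z_T\mathbf b_i$ has entry $1$ at position $i$ and entry $\alpha_j$ at every position $j\ne i$. These moduli are distinct. $\square$

### 4.2 A Lower Bound on the Number of Iterations

**Theorem 3** *Let $\mathbf A$ be generic, and let $1\le n^*<t_f(s)$ satisfy $f(n^*-1)<m$ and $s+f(n^*)\le N$. There is an $s$-sparse $\mathbf x\in\mathbb R^N$ for which ($f$-HTP), applied to $\mathbf y=\mathbf A\mathbf x$, has $\operatorname{supp}(\mathbf x)\not\subseteq S^n$ for all $n\le n^*$.*

*Proof.* Call a real vector $\mathbf x$ with support $S$ *regular* if the entries of $\mathbf Z_T\mathbf x$ have distinct moduli whenever $|T|<m$ and $S\not\subseteq T$. For such $T$ and $k\ne l$, the polynomial $|(\mathbf Z_T\mathbf x)_k|^2-|(\mathbf Z_T\mathbf x)_l|^2$ on $\mathbb R^S$ is nonzero at $\mathbf b_i$ for $i\in S\setminus T$. Hence regular vectors with support exactly $S$ are dense in $\mathbb R^S$.

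For $j=1,\dots,s$, we construct a regular vector whose support $S$ has size $j$ and satisfies

$$S\not\subseteq S^n\qquad\text{for }0\le n\le\min\{n^*,\,t_f(j)-1\}.\tag{12}$$

The case $j=s$ is the theorem. For $j=1$, take $\mathbf b_1$. It is regular by genericity, and $S^n=\emptyset$ for $n<t_f(1)=n_0(1)$.

Suppose that $\mathbf x$ has been constructed for some $j<s$, and let $k=\min\{n^*,t_f(j)\}$. For $1\le n\le k$, we have $S\not\subseteq S^{n-1}$ and $|S^{n-1}|<m$, so the entries of $\mathbf Z_{S^{n-1}}\mathbf x$ have distinct moduli. By continuity and induction on $n$, all vectors in some neighborhood $V$ of $\mathbf x$ in $\mathbb R^N$ produce the same sets $S^1,\dots,S^k$.

Since $|S\cup S^k|\le s-1+f(n^*)<N$, there is an index $i\notin S\cup S^k$. Choose a regular $\mathbf x'\in V$ with support $S'=S\cup\{i\}$. In the run on $\mathbf x'$, we have $S'\not\subseteq S^n$ in each of the following cases:

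- $n<k$, by (12);
- $n=k$, because $i\notin S^k$;
- $n<n_0(j+1)$, because then $|S^n|\le j$.

By (1), $t_f(j+1)-1=\max\{t_f(j),\,n_0(j+1)-1\}$. These cases therefore cover all $n\le\min\{n^*,t_f(j+1)-1\}$, which completes the induction. $\square$

**Corollary 2** *Let $\delta$ and $L$ be as in Theorem 2. Let $\mathbf A$ be generic, with $m<N$ and $\delta_{s+2f(t_f(s)+L)}\le\delta$. Then*

$$t_f(s)\ \le\ \max_{\mathbf x\ s\text{-sparse}}\ \min\{n\ge0:\mathbf x^n=\mathbf x\}\ \le\ t_f(s)+L.$$

*For $\delta=1/7$, the worst-case number of iterations is exactly $t_f(s)$.*

*Proof.* The upper bound is Theorem 2. The lower bound is trivial if $t_f(s)=1$. Otherwise, since any $m+1$ columns of $\mathbf A$ are dependent and $\delta<1$, we have $s+2f(t_f(s))\le m$. Thus Theorem 3 applies with $n^*=t_f(s)-1$. $\square$

### 4.3 The Order of the Isometry Condition

For rapidly growing $f$, the orders in Table 2 are very large. In [Bou14] they are attributed to the method of proof, and their improvement is left for future work. The next result shows that they cannot be avoided for uniform exact recovery with generic matrices.

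**Corollary 3** *Let $f$ be strictly increasing, and let $\mathbf A$ be generic with $f(1)\le m<f(s)$ and $N\ge m+s$. Then some $s$-sparse vector is not recovered at any iteration with $|S^n|\le m$.*

*Proof.* Let $n^*$ be the largest integer with $f(n^*)\le m$. Then $1\le n^*<s=t_f(s)$, $f(n^*-1)<m$ and $s+f(n^*)\le N$. Apply Theorem 3. $\square$

Once $|S^n|>m$, the least squares step no longer has a unique solution. Thus, for generic matrices with $N\ge m+s$, uniform exact recovery needs at least $f(s)$ measurements. For (GHTP²) this means $m\ge2^{s-1}$. On the other hand, Theorem 2 with $\delta=1/7$ only requires the order $s+2f(s)\le3f(s)$.

Capping the index selection function removes the obstruction. For $f(n)=\min\{2^{n-1},K\}$ with $K\ge s$, Theorem 2 gives recovery in $s$ iterations under $\delta_{s+2K}\le1/7$.

### 4.4 The Additive Constant

The constant $L$ cannot be zero over the whole range of Theorem 2.

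**Proposition 1** *There are a matrix with $\delta_K\le\sqrt2/3<1/\sqrt3$ for all $K$ and a $3$-sparse vector that (GHTP) does not recover in three iterations.*

*Proof.* Take $\mathbf x=(29,16,5,0)^\top$ and $\mathbf A=\mathbf G^{1/2}$, where
$$\mathbf G=\frac13\begin{pmatrix}2&0&1&0\\0&4&0&1\\1&0&4&0\\0&1&0&2\end{pmatrix}.$$
The eigenvalues of $\mathbf G$ are $1\pm\sqrt2/3$, which gives the bound on $\delta_K$. Direct computation gives
$$\begin{aligned}
3\mathbf z^1&=(63,64,49,16)^\top, & S^1&=\{2\}, & \mathbf x^1&=(0,16,0,0)^\top,\\
3\mathbf z^2&=(63,48,49,0)^\top, & S^2&=\{1,3\}, & \mathbf x^2&=(29,0,5,0)^\top,\\
3\mathbf z^3&=(87,64,15,16)^\top, & S^3&=\{1,2,4\}.
\end{aligned}$$
None of these sets contains $\operatorname{supp}(\mathbf x)=\{1,2,3\}$. $\square$

## 5 Conclusion

For generic matrices satisfying the restricted isometry condition with $\delta<1/\sqrt3$, the worst-case number of iterations of ($f$-HTP) is $t_f(s)$ up to a constant independent of $s$ and $f$. It is exactly $t_f(s)$ when $\delta\le1/7$. In that case (GHTP) recovers every $s$-sparse vector at the first iteration at which its index set is large enough. Enlarging the index sets faster does not shorten the worst case.

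We have not optimized the constants in Table 1. The supremum of the values of $\delta$ for which $L=0$ is valid lies between $1/7$ and $\sqrt2/3$, and its exact value remains open.
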